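\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,tcolorbox}
\tcbuselibrary{breakable}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{tbox}{\begin{tcolorbox}[breakable,arc=0pt,boxrule=1pt,colback=white]}{\end{tcolorbox}}
\newcommand{\Depth}{\mathsf{D}^{\downarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Depth Reduction in Explainable Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold tree with $k$ leaves explains a clustering, but the explanation is readable only if the tree is shallow. Deng et al.\ [2023] showed that, even in the plane, requiring depth below $k-1$ can raise the $k$-means and $k$-median cost without bound. They asked whether the loss for $k$-center in the plane is constant.

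We determine how the loss depends on the depth, without adding leaves. For $n$ points in $\R^d$ and any integer $r\ge1$, we construct a tree of depth at most $2(d-1)r+2+\log_2k$ whose cost is within $O(n^{1/r}\log k)$ of the unconstrained optimum for $k$-median in $\ell_1$, and within $O(n^{1/r}k\log k)$ for $k$-means. The depth needed for each exponent $1/r$ is optimal up to the additive $\log_2 k$. In particular, depth $O(d\log n)$ attains the optimal price of explainability for $k$-median. For $k$-center in fixed dimension, the price of reducing the depth to $h$ is $\Theta(\min\{k^{1-1/d},\,k/h^{1/(d-1)}\})$, from logarithmic to linear $h$. This answers the question of Deng et al.\ in the negative.
\end{abstract}

\section{Introduction}

The $k$-means, $k$-median and $k$-center objectives are the standard ways to judge a partition of a point-set into $k$ groups. Their optimal solutions are Voronoi partitions, in which the cluster of a point may depend on all of its features at once. Dasgupta et al.\ \cite{DFMR} proposed to use instead the leaves of a \emph{threshold tree}, where every node compares one feature with a number. The factor lost in the objective is called the \emph{price of explainability}.

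This price is now well understood \cite{GJPS,MS21,EMN,MS23,GPSY}. It is $(1+o(1))\ln k$ for $k$-median in $\ell_1$ \cite{GPSY}. For $k$-means, the published bounds are $\Omega(k)$ and $O(k\log\log k)$ \cite{GJPS,GPSY}, and $k^{1-2/d}\,\mathrm{poly}(d\log k)$ in dimension $d$ \cite{CH}. For $k$-center it is $O(\sqrt d\,k^{1-1/d})$ \cite{LM}.

These guarantees allow depth $k-1$, so the explanation given for a point may consist of $k-1$ tests. Laber, Murtinho and Oliveira \cite{LMO} argued that depth should be controlled too, and gave a heuristic. Some dependence on the dimension is unavoidable, since separating the origin from $\pm e_1,\dots,\pm e_d$ takes $2d$ tests \cite{DFMR,DGKPS}. Deng et al.\ \cite{DGKPS} defined the \emph{price of depth reduction} $\Depth(X,h)$, which compares the best tree of depth at most $h$ with the best tree of any depth. They proved that $\Depth(X,k-2)$ is unbounded for $k$-means and $k$-median already in the plane. Their example, however, uses weights exponential in $k$, so as a data set it has exponentially many points. The basic question therefore remained:

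\begin{center}
\emph{How deep must a good explanation of $n$ points in $\R^d$ be?}
\end{center}

Our main result answers it. Throughout, $n$ counts points with multiplicity and trees have at most $k$ leaves. Write
\[h_r:=2(d-1)r+2.\]

\begin{theorem}[Optimal Depth Reduction for $k$-means and $k$-median; informal version of Theorems \ref{thm:upper} and \ref{thm:lower}]\label{thm:i1}
For every integer $r\ge1$, any $n$ points in $\R^d$ have a tree of depth at most $h_r+\log_2k$ whose cost is $O(n^{1/r}\log k)$ times the unconstrained optimum for $k$-median in $\ell_1$, and $O(n^{1/r}k\log k)$ times the optimum for $k$-means. Conversely, for $k>2d(r+1)$ there are $n$-point sets with $\Depth(X,h_{r+1}-1)=\Omega_{d,r}(n^{1/r})$.
\end{theorem}

The exponent of $n$ thus descends through $1,\frac12,\frac13,\dots$, one step for every $2(d-1)$ levels, and each step is located to within $\log_2k$ levels. At depth $O_\varepsilon(d\log n)$ our ratio for $k$-median is $(1+\varepsilon)\ln k+O(1)$, which matches the leading constant for trees of unlimited depth. To our knowledge, no earlier worst-case guarantee for $k$-leaf trees came with such a depth bound. Random cuts are known to shrink the diameter of a cell quickly \cite{MS22}, but by itself this bounds the depth only in terms of the aspect ratio.

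In the plane, the setting of \cite{DGKPS}, we obtain better ratios.

\begin{theorem}[Shallow Explanations in the Plane; informal version of Theorem \ref{thm:plane}]\label{thm:i2}
Any $n$ points in $\R^2$ have a tree of depth $O(\log n)$ whose cost is $O(1)$ times the optimum for $k$-median, and $(\log n)^{O(1)}$ times the optimum for $k$-means.
\end{theorem}

For $k$-center, weights play no role. Deng et al.\ proved a lower bound of $2-\varepsilon$ in the plane and suspected that it is tight. Their Open Problem 1 asks for shallow trees that lose only a constant factor. We show that constant loss requires depth $\Omega(k)$, and find the tradeoff in every fixed dimension.

\begin{theorem}[Price of Depth Reduction for $k$-center; informal version of Theorem \ref{thm:center}]\label{thm:i3}
For fixed $d\ge2$ and $h$ between logarithmic and linear in $k$, the worst-case value of $\Depth(X,h)$ for $k$-center is $\Theta(\min\{k^{1-1/d},\,k/h^{1/(d-1)}\})$. In the plane this is $\Theta(\min\{\sqrt k,\,k/h\})$.
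\end{theorem}

Section \ref{sec:pre} contains definitions and a balancing lemma. Sections \ref{sec:upper} and \ref{sec:lower} prove the two halves of Theorem \ref{thm:i1}. Sections \ref{sec:plane} and \ref{sec:center} prove Theorems \ref{thm:i2} and \ref{thm:i3}, and Section \ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:pre}

Let $X$ be a multiset of $n$ points in $\R^d$, where $d\ge2$ and $2\le k\le n$. A cluster $Y$ costs $\min_\mu\sum_{y\in Y}\|y-\mu\|_p^z$, and a clustering costs the sum over its clusters. For $k$-means $p=z=2$. For $k$-median $z=1$ and $p\in\{1,2\}$. The $k$-center cost is the largest Euclidean radius of a cluster.

A \emph{cut} $\omega=(i,\theta)$ divides space into $\{x_i\le\theta\}$ and $\{x_i>\theta\}$. A \emph{threshold tree} is a binary tree with a cut at each internal node. Its leaves partition $X$. We allow at most $k$ leaves. Asking for exactly $k$ changes nothing when the depth limit is at least $\log_2k$, since splitting a leaf never raises the cost.

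\begin{definition}[Prices \cite{DFMR,DGKPS}]
The \emph{price of explainability} of $X$ is the least cost of a threshold tree divided by the least cost of any $k$-clustering. The \emph{price of depth reduction} $\Depth(X,h)$ is the least cost of a threshold tree of depth at most $h$ divided by the least cost of any threshold tree.
\end{definition}

An upper bound relative to the unconstrained optimum is therefore also a bound on $\Depth$. Our algorithms for $k$-means and $k$-median receive a set $C$ of at most $k$ \emph{reference centers} and an assignment $x\mapsto c(x)\in C$, of cost $B=\sum_x\|x-c(x)\|_p^z$. They label each leaf with a center, and $T(x)$ denotes the label of the leaf containing $x$.

\begin{definition}[Slab tree]
In a \emph{slab tree}, each node divides its cell by any number of parallel cuts. The number of \emph{stages} is the depth of the slab tree.
\end{definition}

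A slab containing no data can be merged with a neighbor, so only nonempty leaves need to be counted. The next lemma is a standard use of the alphabetic codes of Gilbert and Moore \cite{GM}.

\begin{lemma}\label{lem:balance}
The partition given by a slab tree with $s$ stages and at most $k$ leaves is also given by a threshold tree of depth at most $2s+\log_2k$.
\end{lemma}
\begin{proof}
Consider a node whose children, from left to right, have $w_1,\dots,w_m$ leaves below them, and let $w=\sum_j w_j$. Divide $[0,1)$ into consecutive intervals of lengths $w_j/w$. The $j$th one contains a dyadic interval of length $2^{-\ell_j}$, where $\ell_j=\lceil\log_2(w/w_j)\rceil+1$. These dyadic intervals are disjoint and ordered. They thus define a binary search among the children, using the cuts of the node, that reaches child $j$ in at most $\log_2(w/w_j)+2$ tests. Replace every node by such a search. The logarithms telescope along each path.
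\end{proof}

If $X$ has at most $k$ distinct points, cutting one coordinate after another gives cost zero in $d$ stages. In the upper bounds we therefore assume that the reference cost is positive.

\section{Depth Reduction for $k$-means and $k$-median}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Given $X$, a reference clustering of cost $B$ and an integer $r\ge1$, a randomized polynomial-time algorithm returns a threshold tree with at most $k$ leaves and the following properties.
\begin{description}
\item[Depth:] The depth is at most $h_r+\log_2k$.
\item[Cost:] The expected cost is $O(n^{1/r}\log k)B$ for $k$-median in $\ell_1$, $O(n^{1/r}\sqrt d\log k)B$ for $k$-median in $\ell_2$, and $O(n^{1/r}k\log k)B$ for $k$-means.
\end{description}
For $k$-median in $\ell_1$ and $\varepsilon\in(0,1)$, one can also obtain depth $O(\varepsilon^{-1}d\log(n/\varepsilon))$ and expected cost $(1+O(\varepsilon))(2+\ln k)B$. All implied constants are absolute.
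\end{theorem}

The Random Thresholds algorithm \cite{GJPS,MS21,EMN} applies random cuts in order of arrival. We group the arrival times into $r$ geometric rounds and sort each round by coordinate, which leaves few stages. After the first round, sorting only reorders cuts whose arrival times are within a factor $\lambda$ of each other. We adapt the exponential-clock analysis of Gupta et al.\ \cite{GPSY} to show that this costs only a factor $\lambda$. The number of points enters because only a window of times of ratio about $n$ matters. Earlier cuts separate no point from its center, and later cuts only separate centers that are too close to affect the cost.

\subsection{Tree Construction}

We work in $\ell_1$ first. Restrict thresholds to a bounded interval containing all coordinates of $X\cup C$, and give the cuts in each coordinate Lebesgue measure. The cuts separating two points $x,y\in X\cup C$ then have measure $\|x-y\|_1$. Let $\Pi$ be a Poisson process of pairs $(\omega,t)$, with $t>0$ and intensity $d\omega\,dt$.

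\begin{tbox}
\textbf{Sorted random thresholds.}\\
\underline{Parameters}: $\alpha>0$, $\lambda>1$ and $r$. Put $t_0=0$ and $t_j=\alpha\lambda^{j-1}/B$ for $j\in[r]$.
\begin{itemize}
\item Round $j\in[r]$ consists of the pairs in $\Pi$ with $t_{j-1}<t\le t_j$. Later pairs are not used.
\item Order the used pairs by round. Within a round, order them by increasing coordinate if $j$ is odd and by decreasing coordinate if $j$ is even. Break ties by time.
\item Apply the cuts in this order. A cut splits every current leaf in which it separates two centers.
\item Label each leaf with its center of smallest index.
\end{itemize}
\end{tbox}

Let $\mathcal E$ be the event that no cut of round 1 separates any $x\in X$ from $c(x)$. The pairs excluded by $\mathcal E$ have measure at most $t_1B=\alpha$, so $\Pr[\mathcal E]\ge e^{-\alpha}$. The algorithm samples $\Pi$ conditioned on $\mathcal E$, which amounts to deleting at most $nd$ intervals of thresholds from round 1. Between two consecutive center values in a coordinate, only the earliest cut can split a leaf. It therefore suffices to sample $d(k-1)$ cuts.

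\subsection{Proof of Theorem \ref{thm:upper}}

Every leaf contains a center, so there are at most $k$ leaves. The coordinates are visited in the order $1,\dots,d,d,\dots,1,1,\dots$, which has at most $(d-1)r+1$ constant runs. Each run is one stage of a slab tree, and Lemma \ref{lem:balance} gives the depth bound. The next lemma bounds the cost.

\begin{lemma}\label{lem:cost}
For any assignment $c(\cdot)$ with $\sum_x\|x-c(x)\|_1\le B$,
\[\E\Big[\sum_x\|c(x)-T(x)\|_1\ \Big|\ \mathcal E\Big]\le e^\alpha\Big(\lambda+\frac{n}{\alpha\lambda^{r-1}}\Big)(1+\ln k)B.\]
\end{lemma}
\begin{proof}
We use the unconditioned process. Fix $x$ and let $c=c(x)$. For a center $q\ne c$, let $\tau_\Pi(q)$ be the earliest time of a pair in $\Pi$, used or not, that separates $c$ from $q$. Then $\|c-q\|_1\tau_\Pi(q)$ is exponential with mean 1. Hence $Z:=\max_{q\neq c}\|c-q\|_1\tau_\Pi(q)$ satisfies
\[\E Z\le\int_0^\infty\min\{1,ke^{-u}\}\,du=1+\ln k.\]

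Give each center $q$ a binary string with one entry per used pair, in the order of the algorithm. The entry is 1 if the cut separates $q$ from $x$. By induction on the cuts, the centers in the leaf of $x$ are those with the lexicographically smallest string. So $T(x)$ is the \emph{best} center, where we compare first by string and then by index. For a cut $\omega$ separating $x$ from $c$, let $q_\omega(\Pi)$ be the best center among those on the same side of $\omega$ as $x$, if there is one.

Suppose that $\mathcal E$ holds and $q:=T(x)\ne c$. If no used pair separates $c$ from $q$, then $\tau_\Pi(q)>t_r$, and so $\|c-q\|_1\le Z/t_r$.

Otherwise let $(\omega,t)$ be the first pair, in the order of the algorithm, that separates them. Put $\Pi'=\Pi\setminus\{(\omega,t)\}$. Since $q$ is better than $c$, the cut $\omega$ has $x$ and $q$ on one side and $c$ on the other. We make two observations.
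\begin{enumerate}
\item We have $q=q_\omega(\Pi')$. Indeed $q=q_\omega(\Pi)$, and all centers on that side have a 0 in the deleted entry.
\item We have $t\le\lambda\tau_{\Pi'}(q)$. By $\mathcal E$, the pair lies in a round $j\ge2$. Every other pair separating $c$ from $q$ is unused or lies in round $j$ or later, so its time exceeds $t_{j-1}\ge t/\lambda$.
\end{enumerate}
Define
\[F(\omega,t,\Pi)=\|c-q_\omega(\Pi)\|_1\cdot\mathbf 1\big[t\le\lambda\tau_\Pi(q_\omega(\Pi))\big]\]
when $\omega$ separates $x$ from $c$ and $q_\omega$ exists, and $F=0$ otherwise. We have shown that
\[\mathbf 1_{\mathcal E}\|c-T(x)\|_1\le\frac{Z}{t_r}+\sum_{(\omega,t)\in\Pi}F(\omega,t,\Pi\setminus\{(\omega,t)\}).\]
The Mecke equation \cite[Chapter 4]{LP} states that for any nonnegative measurable $F$, the last sum has expectation $\iint\E F(\omega,t,\Pi)\,dt\,d\omega$. For fixed $\omega$ and $\Pi$ we have $\int F\,dt\le\lambda Z$. The cuts $\omega$ that contribute have measure at most $\|x-c\|_1$. Therefore
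\[\E\big[\mathbf 1_{\mathcal E}\|c-T(x)\|_1\big]\le\big(1/t_r+\lambda\|x-c\|_1\big)(1+\ln k).\]
Sum over $x$ and divide by $\Pr[\mathcal E]$.
\end{proof}

Take $\alpha=1$ and $\lambda=n^{1/r}$. The bound becomes $2en^{1/r}(1+\ln k)B$, and the triangle inequality gives the claim for $k$-median in $\ell_1$. The claim in $\ell_2$ follows from $\|v\|_2\le\|v\|_1\le\sqrt d\|v\|_2$. For the last assertion of the theorem, take $\alpha=\varepsilon$, $\lambda=1+\varepsilon$ and $r=1+\lceil\log_\lambda(n/\varepsilon^2)\rceil$.

For $k$-means we use the embedding of Makarychev and Shan \cite{MS21}. Let
\[\varphi_i(u)=\int_0^u2\min_{c\in C}|v-c_i|\,dv,\qquad\varphi(x)=(\varphi_1(x_1),\dots,\varphi_d(x_d)).\]
Each $\varphi_i$ is strictly increasing, so threshold trees for $\varphi(X)$ correspond to threshold trees for $X$. For every center $c$ we have $\|\varphi(x)-\varphi(c)\|_1\le\|x-c\|_2^2$. A gap of length $g$ between consecutive center values is mapped to one of length $g^2/2$. By Cauchy--Schwarz, $\|c-c'\|_2^2\le2k\|\varphi(c)-\varphi(c')\|_1$ for all centers $c,c'$. Consequently
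\[\|x-T(x)\|_2^2\le2\|x-c(x)\|_2^2+4k\|\varphi(c(x))-\varphi(T(x))\|_1.\]
Lemma \ref{lem:cost}, applied to $\varphi(X)$ and $\varphi(C)$, completes the proof.\qed

\section{Lower Bound on Price of Depth Reduction for $k$-means and $k$-median}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $r\ge1$, $k>2d(r+1)$ and $n\ge2k$. For $k$-means, and for $k$-median in $\ell_1$ or $\ell_2$, there is a multiset $X$ of $n$ points in $\R^d$ with the following properties. The implied constants are absolute.
\begin{description}
\item[Sharp depth:] $\Depth(X,h_{r+1}-1)=\Omega\big((n/d^3)^{1/r}/(d^2r)\big)$.
\item[Half the depth:] $\Depth(X,(d-1)r+2d)=\Omega\big((n/d^3)^{1/r}\big)$.
\end{description}
\end{theorem}

We nest $r+1$ copies of the star of \cite{DFMR}. As in \cite{DGKPS}, outer clusters are lighter and block the cuts between inner ones. A tree that saves depth must remove several levels with one cut, and we count the points it misplaces by doing so.

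\subsection{Point-set Construction}

Let $\lambda=\lfloor(n/(40d^3r^2))^{1/r}\rfloor$. Note that $(40r^2)^{1/r}\le40$. If $\lambda<4$, the theorem follows from $\Depth\ge1$. We thus assume $\lambda\ge4$, so that $\lambda=\Omega((n/d^3)^{1/r})$.

\begin{tbox}
\textbf{Nested stars.} Let $\ell_j=\lambda^{j/z}$, $\Sigma=\{\pm e_1,\dots,\pm e_d\}$ and $B=4d(d-1)r\lambda^{r-1}$.
\begin{itemize}
\item The \emph{anchors} are the origin and the points $\ell_j\sigma$, for $0\le j\le r$ and $\sigma\in\Sigma$. Each has multiplicity $\lambda B$. We call $j$ the \emph{level} of $\ell_j\sigma$.
\item For $j\ge1$, the anchor $\ell_j\sigma$ has a \emph{satellite} $\ell_j\sigma+\ell_{j-1}\sigma'$ of multiplicity $\lambda^{r-j}$ for each $\sigma'\in\Sigma$ orthogonal to $\sigma$.
\item There are $k-2d(r+1)-1$ \emph{remote} points on the first axis. They are so far out, and so far apart, that a cluster containing one of them and any other point costs more than $\lambda B$.
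\end{itemize}
\end{tbox}

This uses at most $20d^3r^2\lambda^r+k\le n$ points. Add copies of the origin to reach $n$.

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:deep}
Some threshold tree has cost at most $B$.
\end{lemma}
\begin{proof}
Cut off the remote points one by one. Then, for $j=r,\dots,0$, cut off each anchor of level $j$ at distance $(\ell_j+\ell_{j-1})/2$ from the origin, where $\ell_{-1}:=0$. Every satellite stays with its anchor. There are $4d(d-1)r$ satellites, and each contributes $\lambda^{r-j}\ell_{j-1}^z=\lambda^{r-1}$.
\end{proof}

\begin{lemma}\label{lem:shallow}
Suppose $m:=(2d(r+1)-h)/r\ge2$. Then every tree of depth at most $h$ costs at least
\[\lambda B\cdot\min\Big\{\frac12,\ \frac{m(m-2)}{64\,d(d-1)}\Big\}.\]
\end{lemma}
\begin{proof}
Two points $y,y'$ in one cluster together contribute at least $\|y-y'\|_p^z/2$, wherever its center lies. Assume the cost is below $\lambda B/2$. Anchors are at distance at least 1 from each other, so no leaf contains two of them, and each remote point is alone in its leaf. Since there are at most $k$ leaves, each of the other leaves contains exactly one anchor.

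Call a satellite \emph{misplaced} if it is not in the leaf of its own anchor. A satellite of $\ell_j\sigma$ differs from every other anchor by at least $\ell_j/2$ in direction $\sigma$. All satellites together have multiplicity at most $B$, so each satellite copy can be paired with a separate copy of the anchor in its leaf. Each misplaced satellite thus adds at least $\lambda^{r-j}(\ell_j/2)^z/2\ge\lambda^r/8$ to the cost.

Follow the path to the leaf of the origin. The anchors removed by one cut on this path lie on a single ray. Call all of them \emph{skipped}, except the one of lowest level. Let $m_j$ be the number of skipped anchors of level $j$. Then $m_0=0$ and $\sum_{j=1}^rm_j\ge2d(r+1)-h=rm$.

Take skipped anchors $\ell_j\sigma$ and $\ell_j\sigma'$ with $\sigma\perp\sigma'$, and say $\ell_j\sigma$ is removed first. Because it is skipped, the cut removing it also separates $\ell_{j-1}\sigma$ from the origin. This cut therefore separates the satellite $\ell_j\sigma'+\ell_{j-1}\sigma$ from the anchor $\ell_j\sigma'$. The cut lies on the path to that anchor's leaf, so the satellite is misplaced. Different pairs give different satellites.

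Level $j$ has at least $m_j(m_j-2)/2$ such pairs, since each direction is orthogonal to all but one of the others. By convexity, at least $rm(m-2)/2$ satellites are misplaced. The cost is at least $rm(m-2)\lambda^r/16$, as claimed.
\end{proof}

For $h=h_{r+1}-1$ we have $m=2+1/r$, so $m(m-2)\ge2/r$. For $h=(d-1)r+2d$ we have $m=d+1$, so $m(m-2)\ge d(d-1)$. Lemmas \ref{lem:deep} and \ref{lem:shallow} now prove Theorem \ref{thm:lower}.\qed

\begin{corollary}
There is a constant $K_0$ such that the following holds for $n\ge\max\{2k,d^6\}$ and $\rho\ge K_0\log^2k$. The least depth that guarantees ratio $\rho$ to the optimal $\ell_1$ $k$-median cost, for all $n$-point multisets in $\R^d$, is
\[\Theta\Big(\min\Big\{k,\ \log k+d\Big\lceil\frac{\log n}{\log\rho}\Big\rceil\Big\}\Big).\]
\end{corollary}
\begin{proof}
For the upper bound, use Theorem \ref{thm:upper} with $r=\lceil2\log n/\log\rho\rceil$, and recall that the depth is always below $k$. For the lower bound, any $k$ distinct points need depth $\log_2k$ to reach cost zero, and a star needs depth $\min\{k-1,d\}$. Finally, apply the second part of Theorem \ref{thm:lower} with the largest $r$ satisfying $2d(r+1)<k$ and $r\le c\log n/\log\rho$, for a small constant $c$. If there is no such $r\ge1$, the first two bounds suffice.
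\end{proof}

\section{Depth Reduction in the Plane for $k$-means and $k$-median}\label{sec:plane}

\begin{theorem}\label{thm:plane}
Given $X\subset\R^2$ and a reference clustering of cost $B$, a randomized polynomial-time algorithm returns a threshold tree with at most $k$ leaves and the following properties.
\begin{description}
\item[Depth:] The depth is $O(\log n)$.
\item[Cost:] The expected cost is $O(B)$ for $k$-median and $(\log n)^{O(1)}B$ for $k$-means.
\end{description}
\end{theorem}

In this section all distances are in $\ell_\infty$, which affects only constants. We always cut near the middle of a cell, and let a cut pass close to a center only if another center is nearby on the far side. The idea of forbidding thresholds and bounding their measure by a packing argument comes from Charikar and Hu \cite{CH}.

\subsection{Tree Construction}

For a set $A$ of centers, a cut $\omega$ that splits $A$, and $c\in A$, let $f_A(c,\omega)$ be the distance from $c$ to the nearest center of $A$ on the other side of $\omega$. Let $K=2160$.

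\begin{tbox}
\textbf{Middle cuts.} Let $A$ have diameter $R>0$, attained in coordinate $i$. A threshold $\theta$ in the middle third of the range of $A$ in this coordinate is \emph{permitted} if
\[f_A(c,(i,\theta))^2\le KR\,|c_i-\theta|\qquad\text{for all }c\in A.\]
Cut at a uniformly random permitted threshold and recurse on both sides.
\end{tbox}

\subsection{Proof of Theorem \ref{thm:plane}}

\begin{lemma}\label{lem:permitted}
The permitted thresholds have measure at least $R/6$.
\end{lemma}
\begin{proof}
Say $i=1$. Consider the thresholds $\theta$ in the middle third that violate the condition for some $c$ with $c_1\le\theta$. To each of them attach such a $c$, the value $f=f_A(c,(1,\theta))\le R$, and the closed interval of radius $f^2/(KR)$ around $\theta$. This interval contains $c_1$. By the Vitali covering lemma, some disjoint subfamily of the intervals has total length at least one fifth of the measure of these thresholds.

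Take two selected intervals with data $(\theta,c,f)$ and $(\theta',c',f')$, the first to the left of the second. Then $c_1\le\theta<c'_1$, so $\|c-c'\|\ge f$. We claim that the rectangles
\[c+[f/4,f/2]\times[-f/4,f/4]\qquad\text{and}\qquad c'+[f'/4,f'/2]\times[-f'/4,f'/4]\]
are disjoint. A common point $y$ would give $f'/4\le y_1-c'_1\le y_1-c_1\le f/2$. Then $|c_1-c_1'|\le f/2$ and $|c_2-c_2'|\le3f/4$, a contradiction.

Each rectangle has area $f^2/8$, and all lie in a square of side $3R/2$. Hence $\sum f^2\le18R^2$, and the thresholds considered have measure at most $180R/K=R/12$. The case $c_1>\theta$ is symmetric, and the middle third has length $R/3$.
\end{proof}

Run the recursion until every leaf holds one center. Let $\Psi(s)$ be the supremum of $\E\|x-T(x)\|^z/\delta^z$ over all $A$, $x$ and $\delta>0$ such that $A$ has diameter at most $s\delta$ and contains a center within $\delta$ of $x$. The function $\Psi$ is nondecreasing, and $\Psi(s)\le(1+s)^z$.

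\begin{lemma}\label{lem:psi}
For $s\ge4$, we have $\Psi(s)=O(1)$ if $z=1$, and $\Psi(s)\le(\log s)^{O(1)}$ if $z=2$.
\end{lemma}
\begin{proof}
Let $c\in A$ be within $\delta$ of $x$. Let $A=A_0\supset A_1\supset\cdots$ be the sets of the recursion that contain $c$, with diameters $R_j$. Each cut shortens a longest side by at least a third, so $R_{j+2}\le\frac23R_j$. If no step with $R_j>\delta$ separates $x$ from $c$, then $\|x-T(x)\|\le2\delta$.

For a cut $\omega$ separating $x$ from $c$, call $j$ \emph{active} if $R_j>\delta$ and $\omega$ is permitted for $A_j$. Let $g(A_j,\omega)$ be the expectation of $\|x-T(x)\|^z$ in a fresh run on the centers of $A_j$ lying on the same side as $x$. By the definition of $\Psi$,
\begin{equation}\label{eq:g}
g(A_j,\omega)\le F^z\Psi(R_j/F)\qquad\text{for every }F\ge\delta+f_{A_j}(c,\omega).
\end{equation}
By Lemma \ref{lem:permitted}, the cut applied to $A_j$ has conditional density at most $6/R_j$. Summing over the first step that separates $x$ from $c$ gives
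\begin{equation}\label{eq:sum}
\E\|x-T(x)\|^z\le(2\delta)^z+\E\int\sum_{j\text{ active}}\frac6{R_j}\,g(A_j,\omega)\,d\omega,
\end{equation}
where the integral runs over cuts of total measure at most $2\delta$.

We bound the sum for a fixed $\omega$ and a fixed sequence $(A_j)$. Let $J$ be the last active index. For $j\le J$, put $y_j=R_j/R_J\in[1,s]$. These numbers grow by a factor of at least $3/2$ whenever $j$ decreases by two. Also $f_{A_j}(c,\omega)\le f_{A_J}(c,\omega)$, because $A_j\supseteq A_J$.

Let $z=1$. There are $O(\log 2s)$ active indices and $g(A_j,\omega)\le2R_j$, so \eqref{eq:sum} gives $\Psi(s)=O(\log 2s)$ for all $s\ge1$. Now apply \eqref{eq:g} with $F=2R_J$. The sum in \eqref{eq:sum} is at most $12\sum_j\Psi(y_j)/y_j=O(1)$, as required.

Let $z=2$. Since $\omega$ is permitted for $A_J$ and passes within $\delta$ of $c$, we have $f_{A_J}(c,\omega)^2\le K\delta R_J$. Apply \eqref{eq:g} with $F=(1+\sqrt K)\sqrt{\delta R_J}$. Then $R_j/F\le\sqrt{y_js}$, so the sum in \eqref{eq:sum} is $O(\delta)\sum_j\Psi(\sqrt{y_js})/y_j$. Splitting the terms according to whether $y_j\le\sqrt s$ yields
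\[\Psi(s)\le4+K_1\Psi(s^{3/4})+K_1\Psi(s)/\sqrt s\]
for an absolute constant $K_1\geq 1$. For $s\ge4K_1^2$ this implies $\Psi(s)\le8+2K_1\Psi(s^{3/4})$. After $O(\log\log s)$ iterations the argument is bounded, which proves the claim.
\end{proof}

To prove the theorem, note that every point is within $B^{1/z}$ of its reference center. In two initial stages, cut each coordinate at the midpoint of every gap longer than $2B^{1/z}$ between consecutive center values of the current cell. No point is separated from its center, and the centers of each resulting cell have diameter at most $2kB^{1/z}$.

In each cell apply middle cuts, but stop at diameter $\delta_0=(B/n)^{1/z}$ and label the leaf with any of its centers. This takes $O(\log n)$ stages, and Lemma \ref{lem:balance} gives the depth bound. Stopping moves each label by at most $\delta_0$. Apply Lemma \ref{lem:psi} to each $x$, with $\delta=\max\{\|x-c(x)\|,\delta_0\}$ and $s=2n^2$. The values $\delta^z$ sum to at most $2B$, and the cost bound follows.\qed

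\section{Price of Depth Reduction for $k$-center}\label{sec:center}

\begin{theorem}\label{thm:center}
For every $d\ge2$ there are constants $c_d,C_d>0$ such that the following hold for $k$-center in $\R^d$ whenever $C_d\log k\le h\le c_dk$. Let $\Phi=\min\{k^{1-1/d},\,k/h^{1/(d-1)}\}$.
\begin{description}
\item[Lower bound:] Some point-set $X$ has price of explainability $1$ and $\Depth(X,h)=\Omega_d(\Phi)$.
\item[Upper bound:] Every point-set $X$ has $\Depth(X,h)=O_d(\Phi)$.
\end{description}
\end{theorem}

Distances and diameters in this section are again in $\ell_\infty$. For the lower bound we use well-separated clusters whose projections leave no gaps, as in \cite{LM}. We then open evenly spaced gaps in two coordinates and block each with one cluster, so that the gaps become usable one at a time, as in the staircase of \cite{DGKPS}. The upper bound shows that such blockers must lie near the corners of the cells. When they are too numerous, a coarse grid covers them with fewer leaves.

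\subsection{Point-set Construction}

We build a set $V\subset\mathbb Z^d$ and replace each $v\in V$ by the cluster $\{v,v+\mathbf 1\}$, where $\mathbf 1$ is the all-ones vector. A cut $(i,\theta)$ splits this cluster exactly when $\lfloor\theta\rfloor=v_i$. For $A\subseteq V$, call $(i,u)$ a \emph{gap} of $A$ if the integer $u$ is not among the $i$th coordinates of $A$ but lies between two of them. The cuts that divide the clusters of $A$ without splitting any are exactly the cuts at gaps.

\begin{tbox}
\textbf{Point-set for $k$-center.}\\
\underline{Parameters}: integers $q,\gamma$ with $2\le\gamma\le cq$, where $c=c(d)>0$ is small. Put
\[H=q^{d-1},\quad R=\gamma q^{d-2},\quad N=(2H+1)\gamma,\quad\Lambda=17d,\quad S=\Lambda R.\]
\begin{itemize}
\item Let $w(1),w(2),\dots$ run cyclically through $[q]^{d-2}$. The \emph{gates} are
\begin{align*}
g_j&=\big(j\gamma+1,\ j\gamma,\ Rw(j)\big)&&(1\le j\le2H),\\
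g'_j&=\big((j-1)\gamma,\ j\gamma+1,\ Rw(j)+qR\mathbf 1\big)&&(2\le j\le2H).
\end{align*}
For $d=2$ the last block of coordinates is absent.
\item For each $i\in[d]$ and $u\in[N-1]$, except when $i\le2$ and $\gamma\mid u$, add one \emph{filler} $v$ with $v_i=u$. Its other coordinates lie in $[1,N/2]$, are not multiples of $\gamma$, and are chosen by Lemma \ref{lem:fill}.
\end{itemize}
\end{tbox}

All coordinates lie in $[N-1]$, and $|V|\le(d+1)N\le3(d+1)\gamma H$.

\subsection{Proof of the Lower Bound}

\begin{lemma}\label{lem:fill}
The gates are at distance at least $R/2$ from each other. The fillers can be chosen so that each is at distance at least $S$ from all other points of $V$, and at most $\Lambda$ fillers share a value in any coordinate.
\end{lemma}
\begin{proof}
Two gates of the same kind differ by at least $R$: in the first coordinate if their indices differ by at least $q^{d-2}$, and in the last block otherwise. If $d\ge3$, gates of different kinds differ by at least $R$ in the third coordinate. If $d=2$, their values of $v_1-v_2$ differ by $\gamma+2>R$.

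Choose the fillers one at a time. Call a value \emph{full} in a coordinate if at least $16d$ earlier fillers have it there. Each coordinate has at most $N/16$ full values. In the $d-1$ free coordinates we avoid full values, which leaves at least $(N/8)^{d-1}$ candidates. It also ensures that no value is ever shared by more than $16d+1\le\Lambda$ fillers.

Discard the at most $6SN^{d-2}$ candidates with $|v_1-v_2|<3S$. Gates have $|v_1-v_2|\le S$, so the remaining candidates are at distance at least $S$ from every gate. Next discard the candidates at distance less than $S$ from an earlier filler. Such a filler has its $i$th coordinate at distance less than $S$ from $u$. There are at most $2S\Lambda$ of these, and each excludes at most $(2S)^{d-1}$ candidates.

From $2\le\gamma\le cq$ and $N\ge qR$ we get $R^d\le cN^{d-1}$ and $R\le cN$. So at most $c(6\Lambda+\Lambda(2\Lambda)^d)N^{d-1}$ candidates are discarded. For small $c$, one remains.
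\end{proof}

Define
\[A_j=\{v\in V:v_1,v_2<(j+1)\gamma\},\qquad A'_j=\{v\in A_j:v_1<j\gamma\},\]
so that $V=A_{2H}$.

\begin{lemma}\label{lem:forced}
Some threshold tree has exactly the clusters of $V$ as its leaves, and every such tree has depth at least $2H$.
\end{lemma}
\begin{proof}
The only point that can have $v_1=j\gamma$ is $g'_{j+1}$, which is not in $A_j$. The only point with $v_2=j\gamma$ is $g_j$, which is not in $A'_j$. For $j=2H,\dots,1$ we may therefore cut $A_j$ at $(1,j\gamma)$, leaving $A_j'$, and then cut $A_j'$ at $(2,j\gamma)$, leaving $A_{j-1}$. No cluster is split.

Each removed strip, and also $A_0$, contains at most $\Lambda(\gamma-1)$ fillers and at most one gate. It thus has at most $S$ points, at pairwise distance at least $S$. Any subset with two or more points spans at least $S+1$ integers in some coordinate, and so has a gap. Cutting at gaps repeatedly completes the tree.

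Now let $H<j\le2H$, so that $j\gamma>N/2$. Every value in the range of $A_j$ or $A'_j$ that has a filler is taken by that filler, which belongs to the set because its other coordinates are at most $N/2$. For $1\le j'<j$, both sets contain $g'_{j'+1}$ and $g_{j'}$, which take the value $j'\gamma$ in the first and second coordinate respectively. Finally $g_j\in A_j$. Hence $(1,j\gamma)$ is the only gap of $A_j$, and $(2,j\gamma)$ is the only gap of $A_j'$. These $2H$ cuts are forced, and they lie on one path.
\end{proof}

Given $k$ and $h$, take
\[q=\big\lceil\max\{h^{1/(d-1)},(k/c)^{1/d}\}\big\rceil,\qquad\gamma=\big\lfloor k/(3(d+1)q^{d-1})\big\rfloor.\]
Then $\gamma\le cq$, $|V|\le k$ and $2H>h$. For suitable $c_d$ and $C_d$, we also have $\gamma\ge2$, and $R=\Theta_d(k/q)=\Theta_d(\Phi)$ exceeds any prescribed constant. Let $X$ consist of the clusters of $V$ and $k-|V|$ remote singleton clusters on the first axis.

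This clustering is given by a tree and costs $\sqrt d/2$. Any other partition into at most $k$ parts joins points of two different clusters, so it costs at least $R/4-1/2$. The price of explainability is therefore 1. By Lemma \ref{lem:forced}, every tree of depth at most $h$ pays the larger cost.\qed

\subsection{Proof of the Upper Bound}

A \emph{family} is a collection of disjoint nonempty finite clusters, each of diameter at most 1. It is \emph{separable} if its clusters are the leaves of a threshold tree. Deleting points preserves separability.

Both lemmas below are recursive, and a single cluster becomes a leaf. For $m\ge2$ clusters, both start with the following step from \cite{LM}. In $d$ stages, cut each coordinate in every gap of the union of the intervals spanned by the clusters. No cluster is split, and the points of each resulting cell have diameter at most $m$. Recurse on the cells with at most $m/2$ clusters. At most one cell remains, which we call \emph{heavy}.

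\begin{lemma}\label{lem:grid}
The points of any family of $m$ clusters have a slab tree with $O(d\log2m)$ stages and at most $m$ leaves, each of diameter at most $4m^{1-1/d}$.
\end{lemma}
\begin{proof}
If the heavy cell has $m'>m/2$ clusters, divide each side of its bounding box into $\lfloor(m')^{1/d}\rfloor\ge m^{1/d}/4$ equal parts. This takes $d$ stages and at most $m'$ leaves. The number of clusters halves with each level of recursion.
\end{proof}

\begin{lemma}\label{lem:shell}
Let $R\ge1$. The points of any separable family of $m$ clusters have a slab tree with $O_d((m/R)^{d-1}+\log2m)$ stages and at most $m$ leaves, each of diameter at most $R$.
\end{lemma}
\begin{proof}
Take a tree separating the clusters of the heavy cell, with no empty leaf and no point on a cut. Follow its nodes that contain more than $m/2$ clusters. Starting from the bounding box, this gives boxes $Q_0\supset\dots\supset Q_t$, each obtained from the previous one by moving one facet inward. Fewer than $m/2$ clusters lie outside $Q_t$, and the next cut divides $Q_t$ into parts with at most $m/2$ clusters each.

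We will get from $Q_0$ to $Q_t$ in $O_d(\lceil m/R\rceil^{d-1})$ stages. Every cell created on the side will be a finished leaf or hold a separable family of at most $m/2$ clusters. The number of finished leaves plus the number of remaining clusters will never increase. Recursing on the side cells and on the two parts of $Q_t$ then proves the lemma, since
\[\sum_{0\le i\le\log_2m}\lceil m/(2^iR)\rceil^{d-1}=O_d\big((m/R)^{d-1}+\log2m\big).\]

The sum of the side lengths of $Q_j$ decreases from at most $dm$. Group the indices by the integer part of this sum divided by $R$. There are at most $dm/R+1$ groups. We keep the single cuts between groups, so it remains to treat one group $Q_a\supset\dots\supset Q_b$. Within it, every facet moves by at most $R$.

Say that a point is \emph{beyond} a facet of a box if it violates the corresponding inequality. Each cluster removed between $Q_a$ and $Q_b$ lies entirely beyond some facet of $Q_b$. Call it a \emph{corner cluster} if one of its points is beyond two facets of $Q_b$. These two facets belong to different coordinates. Let $\kappa=5^d\lceil m/R\rceil^{d-2}$.

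\emph{Case 1: there are at most $\kappa$ corner clusters.} Keep the cuts that remove a corner cluster. Replace each maximal run of other cuts, ending at a box $Q_v$, by cuts along all facets of $Q_v$. This takes $d$ stages per run. A cluster removed during the run lies entirely beyond one facet of $Q_v$. It has no point beyond another facet, since $Q_v\supseteq Q_b$ and it is not a corner cluster. So no cluster is split. The group takes at most $\kappa+d(\kappa+1)$ stages.

\emph{Case 2: there are more than $\kappa$ corner clusters.} Cut along all facets of $Q_b$, in $d$ stages. Divide each coordinate axis into five zones: the two zones beyond $Q_b$, the two zones in its range within distance 1 of an endpoint, and the \emph{middle}. If the range has length at most 2, halve it and leave the middle empty. Within $Q_a$, every zone other than the middle has width at most $R$. In $d$ further stages, refine the cells other than $Q_b$ into products of zones.

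A product with at least two non-middle zones is cut by a grid, in at most $d$ stages, into at most $\lceil m/R\rceil^{d-2}$ finished leaves of diameter at most $R$. This creates at most $\kappa$ leaves in total. Every other product outside $Q_b$ lies beyond one facet and is middle in the remaining coordinates. A removed cluster meets at most one such product, because it lies entirely beyond some facet. A corner cluster meets none, because its diameter is at most 1 and so all of its points are non-middle in two coordinates. Thus more than $\kappa$ clusters disappear and none is duplicated, which pays for the new leaves.

In both cases the group takes $O_d(\lceil m/R\rceil^{d-2})$ stages, as required.
\end{proof}

Scale $X$ so that the best threshold tree costs $1/2$. Its leaves form a separable family of at most $k$ clusters. Apply Lemma \ref{lem:grid}, or Lemma \ref{lem:shell} with $R$ a large constant multiple of $k/h^{1/(d-1)}$, whichever gives the smaller diameter. By Lemma \ref{lem:balance} the depth is at most $h$ when $C_d$ is large, and every leaf has Euclidean radius $O_d(\Phi)$. This completes the proof of Theorem \ref{thm:center}.\qed

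\section{Discussion and Open Problems}\label{sec:disc}

For $k$-means and $k$-median, the depth needed for a good explanation is governed by $d\log n$. For $k$-center, depth $O(d\log k)$ attains the ratio $O(\sqrt d\,k^{1-1/d})$ of \cite{LM}, because Lemma \ref{lem:grid} does not assume separability.

\subsection{Implications of Our Bounds}

The exponential weights in \cite{DGKPS} cannot be avoided. By Theorem \ref{thm:plane}, a planar $k$-median instance on which $\Depth(X,k-2)$ exceeds a certain absolute constant must have $2^{\Omega(k)}$ points.

On individual instances, shallow trees can still be much worse than deep ones. The point-set of Section \ref{sec:center} has at most $2k$ points and a tree of $k$-means cost $O_d(k)$, while every tree of depth at most $h$ has $k$-means cost $\Omega(R^2)$. Hence $\Depth(X,h)=\Omega_d(k^{1-2/d})$ for $h\le k^{1-1/d}$. So a factor polynomial in $k$ is needed in Theorem \ref{thm:upper} for $k$-means, even when we compare with the best tree.

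\subsection{Open Problems}

\paragraph{Open Problem 1.} Our exponent of $n$ is optimal, but some factors in $k$ and $d$ fall short of what is known at unlimited depth. Can depth $O(d\log n)$ match the $k$-means bounds of \cite{GPSY,CH}, or the dimension-free bound of \cite{MS21} for $k$-median in $\ell_2$?

\paragraph{Open Problem 2.} For $d\ge3$, Theorem \ref{thm:center} gives a polynomial price even at depth $c_dk$. How does the price for $k$-center decay as $h$ approaches $k-1$?

\end{document}
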